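# A Finite Sample Guarantee for the Doubly Corrected Standard Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the doubly corrected standard error of Hwang, Kang, and Lee (2019) still measures sampling error when the expansions behind it fail. In the normal homoskedastic instrumental variables model with one regressor, the answer is exact. The usual $t$ test comparing two independent replications of two-stage least squares never over-rejects, whatever the strength, number, and validity of the instruments. The doubly corrected standard error is the smallest continuous, scale-equivariant one with this property. The conventional and Windmeijer standard errors lack it even under correct specification. With several regressors, it suffices to multiply the critical value by $2/\sqrt3$. Under arbitrary heteroskedasticity, a weaker guarantee holds for one-step and two-step linear GMM without any identification condition, but fails for iterated GMM.

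## 1 Introduction

Standard errors for the generalized method of moments (GMM) are commonly judged by comparing them with the spread of the estimator across simulated samples. The conventional formula often does poorly in this comparison. Windmeijer (2005) corrects it for the estimated weight matrix. Hwang, Kang, and Lee (2019; HKL hereinafter) add a correction for the nonzero sample moment and show that the result coincides with the misspecification-robust formula of Lee (2014).

However, both finite sample corrections are justified by expansions that require strong identification. Without it, a Wald interval can miss the true value with probability close to one (Dufour, 1997). This does not tell us whether the standard error is wrong or the interval is merely in the wrong place. We therefore ask: *does the doubly corrected standard error measure how much the estimate varies from sample to sample, with no condition on identification or specification?*

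The estimator need not have a variance and the model need not have a true value, so we use a criterion that needs neither. Given estimates $b_1,b_2$ and standard errors $\mathrm{se}_1,\mathrm{se}_2$ from two independent replications of the same design, let
$$
T=\frac{b_1-b_2}{\sqrt{\mathrm{se}_1^2+\mathrm{se}_2^2}}.\tag{1}
$$
The standard error is adequate if $|T|$ is stochastically no larger than the absolute value of a standard normal.

We show that the double correction meets this criterion exactly for two-stage least squares (2SLS) in the normal homoskedastic model with one regressor. The instruments may be irrelevant, numerous, or invalid. In addition, the usual interval always covers some nonrandom value with at least its nominal probability. That value lies between the pseudo-true value and the weak-instrument limit of ordinary least squares (OLS). In this sense, all remaining size distortion is due to location. No smaller continuous, scale-equivariant standard error meets the criterion.

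The main step is a deterministic inequality for least squares. If two data sets give disjoint doubly corrected intervals with critical value $c$, then the data sets are at distance at least $2c$. Gaussian isoperimetry turns this into a sharp probability bound. We extend the inequality to several regressors at the cost of a factor $2/\sqrt3$. A different argument shows that $T$ is uniformly tight for general one-step and two-step linear GMM.

Inference under misspecification with strong identification is studied by Hall and Inoue (2003), Lee (2014, 2018), and Hansen and Lee (2021). Under weak identification, Stock and Yogo (2005) control the Wald test by restricting instrument strength. With one instrument, Angrist and Kolesár (2024) restrict endogeneity, and Lee, McCrary, Moreira, and Porter (2022) let the critical value depend on the first stage. Kleibergen and Zhan (2021) obtain a $\chi^2$ bound for a score statistic under both weak identification and misspecification. Vestre (2026) studies inference on the 2SLS estimand with weak instruments and heterogeneous effects. Closest in spirit, Gospodinov, Kan, and Robotti (2014) show that a misspecification-robust $t$ test does not over-reject asymptotically for an irrelevant risk factor.

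The statistic (1) is the Wald stability statistic of Andrews and Fair (1988). Caner (2007) constructs other stability tests for weakly identified models. We know of no earlier result giving (1) its nominal size over the whole parameter space.

Section 2 reviews the double correction, and Section 3 gives the exact results. Section 4 allows non-normal errors with unknown covariance. Section 5 treats general linear GMM, and Section 6 gives two examples that limit what can hold there. Proofs are in the Appendix.

## 2 Double Correction of Hwang, Kang, and Lee (2019)

Let $g_i(\theta)=g_i(0)+G_i\theta$ be a $q\times1$ moment function, where $\theta\in\mathbb R^k$ and $q\ge k$. Let $\Omega_i(\theta)=g_i(\theta)g_i(\theta)'$, and let $W_i$ be a symmetric matrix that does not depend on $\theta$. Their sample averages are $g_n$, $G_n$, $\Omega_n$, and $W_n$. The one-step estimator $\hat\theta_1$ uses the weight $W_n^{-1}$. The two-step estimator $\hat\theta_2$ uses $\hat\Omega_n^{-1}$, where $\hat\Omega_i=\Omega_i(\hat\theta_1)$. For $\Xi=W$ or $\hat\Omega$, define
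$$
m_i(\theta,\Xi)=G_n'\Xi_n^{-1}g_i(\theta)+G_i'\Xi_n^{-1}g_n(\theta)-G_n'\Xi_n^{-1}\Xi_i\Xi_n^{-1}g_n(\theta).\tag{2}
$$
The doubly corrected variance estimator can be written as $\widehat V_{dc}(\hat\theta_j)=n^{-1}\sum_i\psi_{ji}\psi_{ji}'$, where
$$
\begin{aligned}
\psi_{1i}&=-(G_n'W_n^{-1}G_n)^{-1}m_i(\hat\theta_1,W),\\
\psi_{2i}&=-(G_n'\hat\Omega_n^{-1}G_n)^{-1}m_i(\hat\theta_2,\hat\Omega)+\widehat D_n\psi_{1i},\\
\widehat D_n[.,l]&=(G_n'\hat\Omega_n^{-1}G_n)^{-1}G_n'\hat\Omega_n^{-1}\frac{\partial\Omega_n(\hat\theta_1)}{\partial\theta_{[l]}}\hat\Omega_n^{-1}g_n(\hat\theta_2).
\end{aligned}
$$
The Windmeijer correction keeps only the first term of (2), evaluated at $\hat\theta_1$. The conventional estimator also sets $\widehat D_n=0$.

We fix $\ell\neq0$ and study $\ell'\hat\theta_j$, whose doubly corrected standard error is $(\ell'\widehat V_{dc}(\hat\theta_j)\ell/n)^{1/2}$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\Phi$ is the standard normal distribution function. Any event involving an estimator includes the requirement that the inverses defining it exist.

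## 3 Finite Sample Guarantee

Consider instrumental variables (IV) regression, with $g_i(\theta)=Z_i(Y_i-X_i'\theta)$, $W_i=Z_iZ_i'$, and reduced form
$$
(X_i',\,Y_i)=Z_i'\Gamma+\varepsilon_i'.\tag{3}
$$
In this section $Z$ is fixed and the $\varepsilon_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ known and nonsingular. This is the standard model of the weak instruments literature, except that $\Gamma$ is unrestricted.

We normalize $\Sigma=I$ by transforming $X_i$ linearly and replacing $Y_i$ with a multiple of $Y_i-X_i'\Sigma_{xx}^{-1}\Sigma_{xy}$. Estimators and standard errors transform accordingly. The value $\theta=0$ now corresponds to the weak-instrument limit of OLS.

The $q\times(k+1)$ matrix
$$
w=(x,y)=(Z'Z)^{-1/2}Z'(X,Y)
$$
has independent normal entries with unit variance and an arbitrary mean $\mu=(\mu_x,\mu_y)$. The model is correctly specified if $\mu_y=\mu_x\theta_0$ for some $\theta_0$. For $x$ of full column rank, let
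$$
\hat\beta=(x'x)^{-1}x'y,\qquad r=y-x\hat\beta,\qquad a=(x'x)^{-1}\ell,\qquad b(w)=\ell'\hat\beta .
$$
Here $\hat\beta$ is 2SLS and $r$ is the scaled sample moment. The conventional and doubly corrected standard errors, $s_0$ and $s$, are given by
$$
s_0(w)^2=(1+|\hat\beta|^2)|xa|^2,\qquad s(w)^2=s_0(w)^2+|r|^2|a|^2 .\tag{4}
$$
Theorem 3 confirms that these are the known-$\Sigma$ forms of the formulas in Section 2, and that the Windmeijer correction reduces to $s_0$. Define
$$
K=1\ \text{ if } k=1\text{ or }q=k,\qquad K=2/\sqrt3\ \text{ otherwise}.
$$

**Lemma 1.** *For any $w_1,w_2$ whose $x$ blocks have full column rank,*
$$
|b(w_1)-b(w_2)|\le K\,|w_1-w_2|\,\frac{s(w_1)+s(w_2)}{2}.
$$

The function $s$ is the norm of the gradient of $b$. In numerical analysis it is the partial condition number of Arioli, Baboulin, and Gratton (2007), and our proof for general $k$ starts from perturbation identities like those of Wedin (1973). Lemma 1 uses the gradient only at the two endpoints. It holds for perturbations of any size, even if $b$ has a pole between $w_1$ and $w_2$.

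**Theorem 1.** *Fix any $\mu$ and $c>0$, and let $b^\pm=b(w)\pm Kc\,s(w)$.*

*(i) For every $m\in\mathbb R$,*
$$
P(b^+<m)\le\Phi\big(\Phi^{-1}(P(b^-\le m))-2c\big).\tag{5}
$$
*In particular, there is a nonrandom $m_c$ with $P(b^->m_c)\le\Phi(-c)$ and $P(b^+<m_c)\le\Phi(-c)$.*

*(ii) The intervals $[b^-,b^+]$ from $J\ge2$ independent replications have a common point with probability at least $P(R_J\le2c)$, where $R_J$ is the range of $J$ independent standard normals. In particular, the statistic (1) with $\mathrm{se}=s$ satisfies*
$$
P(|T|>Kz)\le2\Phi(-z)\qquad\text{for all }z>0.\tag{6}
$$

*(iii) Let $k=\ell=1$ and $\mu_x\ne0$, and let $\theta^*=\mu_x'\mu_y/|\mu_x|^2$ be the pseudo-true value. If $\theta^*\ge0$, then $P(b^->\theta^*)\le\Phi(-c)$, and $m_c$ can be chosen in $[0,\theta^*]$. The mirror statement holds if $\theta^*\le0$.*

By (6), the 5% critical value 1.96 is valid with one regressor, and 2.27 is valid with any number of regressors and instruments. We do not know whether $K$ can be reduced to one when $1<k<q$.

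To interpret (5), suppose that a test of the value $m$ rejects in one tail with probability $\Phi(\tau-c)$. Then it rejects in the other tail with probability at most $\Phi(-\tau-c)$. The test is thus no worse than one based on a biased normal estimator with a correct standard error. Part (iii) adds that one of the two confidence limits is valid for the true or pseudo-true value itself. For instance, the lower limit is valid whenever OLS is biased downward.

The next theorem shows that the whole correction is needed.

**Theorem 2.** *Fix $z>0$.*

*(i) Let $\sigma(w)$ be positive and continuous where $x$ has full column rank, with $\sigma(\lambda w)=\sigma(w)/\lambda$ for $\lambda>0$. If (1) with $\mathrm{se}=\sigma$ satisfies $P(|T|>z)\le2\Phi(-z)$ for all $\mu$, then $\sigma\ge s$ everywhere.*

*(ii) If $q>k$ and $\mathrm{se}=s_0$, then $\sup_\mu P(|T|>z)=1$.*

*(iii) If $k=1$ and $\mathrm{se}=s_0$, the supremum of $P(|T|>z)$ over correctly specified models is at least $\frac12P(\chi^2_q>z^2)^2$. This supremum tends to one as $q\to\infty$.*

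Both $s_0$ and $s$ have the scaling property in (i). When $K=1$, Theorems 1 and 2 therefore give a characterization: a standard error in this class passes the replication test at all parameter values if and only if it is at least the doubly corrected one.

By (iii), the correction matters even with valid instruments. The size of the nominal 5% test based on $s_0$ exceeds 9% with four instruments and 45% with ten.

**Remark 1 (What is covered).** The value $m_c$ depends on $\mu$ and possibly on $c$. It is generally not the structural parameter, so there is no conflict with Dufour (1997). For the same reason, the replications must share a design, since samples of different sizes have different biases.

**Remark 2 (A known special case).** When $k=\ell=1$, we have $b/s=x'y/|w|$. Its square has the form of the homoskedastic score statistic of Kleibergen and Zhan (2021), so the case $\theta^*=0$ of Theorem 1(iii) corresponds to their bound.

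## 4 Robustness to Non-normality

We now return to the feasible formulas of Section 2.

**Assumption 1.** In (3):

(i) $(Z_i,\varepsilon_i)$ are i.i.d., with a distribution that does not depend on $n$ or $\Gamma$;

(ii) $E[\varepsilon_i|Z_i]=0$, $E[\varepsilon_i\varepsilon_i'|Z_i]=I$, and $E[Z_iZ_i']=I$;

(iii) $E|Z_i|^8+E|\varepsilon_i|^8<\infty$.

The identity matrices are normalizations, which the researcher does not need to know.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) Let $\Gamma=\mu/\sqrt n$. Jointly in distribution, $\ell'\hat\theta_1$ and $\ell'\hat\theta_2$ converge to $b(w)$, their doubly corrected standard errors converge to $s(w)$, and their conventional and Windmeijer standard errors converge to $s_0(w)$.*

*(ii) Let $k=1$, and compute (1) from 2SLS and its doubly corrected standard error in two independent samples of size $n$. For all $M,z>0$,*
$$
\limsup_{n\to\infty}\ \sup_{|\Gamma|\le M}P(|T|>z)\le2\Phi(-z).
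$$

Part (i) carries the results of Section 3 over to the sequences of Staiger and Stock (1997), with local misspecification allowed, for both one-step and two-step GMM. Part (ii) is uniform from irrelevant to strong instruments, and from correct specification to global misspecification.

## 5 General Linear GMM

Without homoskedasticity, (6) can fail, as Section 6.1 shows. Nevertheless, the doubly corrected standard error cannot be too small by an order of magnitude. Let $S_i$ collect the entries of $g_i(0)$, $G_i$, and $W_i$, together with all pairwise products of entries of $(g_i(0),G_i)$.

**Assumption 2.** The $S_i$ are i.i.d. with finite third moments, and $E|t'(S_i-ES_i)|^3\le M\operatorname{Var}(t'S_i)^{3/2}$ for all vectors $t$.

Let $\mathcal P_M$ be the class of such distributions. It restricts neither the rank of $EG_i$, nor the degree of misspecification, nor the covariance matrix of $S_i$.

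**Theorem 4.** *There are constants $C,\eta>0$, depending only on $(k,q)$, with the following property. For $j=1,2$, let $\mathrm{se}$ be the doubly corrected standard error of $\ell'\hat\theta_j$, and let $\hat\theta_j^\dagger$ be computed from an independent sample of the same size. For all $M,z>0$,*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_M}P\big(|\ell'\hat\theta_j^\dagger-\ell'\hat\theta_j|>z\,\mathrm{se}\big)\le Cz^{-\eta}.
$$

The same bound follows for $P(|T|>z)$. The proof uses the linearity of the moment function, which makes both estimators rational functions of sample means. It does not deliver constants of practical use.

No bound that vanishes as $z\to\infty$ holds for the conventional or Windmeijer standard error when $q>k$. To see this, apply Theorems 2(ii) and 3(i) with normal $(Z_i,\varepsilon_i)$. The entries of $S_i$ then lie in a fixed finite-dimensional space of polynomials in $(Z_i,\varepsilon_i)$, so Assumption 2 holds with a single $M$.

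## 6 Examples

### 6.1 A Polynomial Tail

Let $g_i(\theta)=(-\theta/\sqrt n,\ 1/\sqrt n-\theta u_i)'$ with $u_i\sim N(0,1)$, and let $W_i=I$. With $\xi=\sqrt n\,\bar u$,
$$
\hat\theta_1=\frac{\xi}{1+\xi^2},\qquad \mathrm{se}=\hat\sigma_u\frac{|1-\xi^2|}{(1+\xi^2)^2},
$$
where $\hat\sigma_u\to_p1$ is the sample standard deviation of $u_i$. For large $z$, we have $|T|>z$ when the two values of $\xi$ lie within $1/(2z)$ of $1$ and $-1$, respectively, and both values of $\hat\sigma_u$ are near one. This event has limiting probability of order $z^{-2}$. Hence the power of $z$ in Theorem 4 cannot be replaced by a normal tail.

### 6.2 Iterated GMM

HKL also give a double correction for iterated GMM, but Theorem 4 does not extend to it. Let $g_i(\theta)=(u_i+e_i-\theta,\ 1-\theta u_i)'$ with independent standard normal $u_i,e_i$, and let $W_i=I$. Let $\Psi_n(\theta)$ be the GMM estimator with weight $\Omega_n(\theta)^{-1}$. The matrix
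$$
E\Omega_i(\theta)=\begin{pmatrix}2+\theta^2&-2\theta\\-2\theta&1+\theta^2\end{pmatrix}
$$
is positive definite. Hence $\Psi_n$ and its derivative converge in probability, uniformly on $[-2,2]$, to $\Psi(\theta)=2\theta/(1+\theta^2)$ and its derivative.

The map $\Psi$ has slope 2 at the fixed point 0 and slope 0 at the fixed points $\pm1$, and $\theta<\Psi(\theta)<1$ on $(0,1)$. Also $\hat\theta_1=2\bar u+\bar e+o_p(n^{-1/2})$. With probability approaching one, the iteration started at $\hat\theta_1$ therefore converges to a point near $1$ or $-1$, according to the sign of $\Psi_n(\hat\theta_1)-\hat\theta_1$.

Since $\Omega_n(0)^{-1}g_n(0)=(0,1)'$, we have $\Psi_n(0)=2\bar u+o_p(n^{-1/2})$, and so
$$
\Psi_n(\hat\theta_1)-\hat\theta_1=4\bar u+\bar e+o_p(n^{-1/2}).
$$
Each sign has limiting probability $1/2$. At either limit $\widehat D_n=\Psi_n'\to_p0$, so the doubly corrected standard error is $O_p(n^{-1/2})$. Thus $\liminf_n P(|T|>z)\ge1/2$ for every $z$. The contraction condition of Hansen and Lee (2021) excludes this example, whereas the two-step estimator needs no such condition.

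## Appendix: Proofs

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) in the following form. If $w$ is normal with identity covariance, and the Borel sets $\mathcal A,\mathcal B$ are at distance at least $t>0$, then
$$
P(w\in\mathcal B)\le\Phi\big(\Phi^{-1}(1-P(w\in\mathcal A))-t\big).\tag{7}
$$

**Proof of Lemma 1.** Write $b_j=b(w_j)$, $s_j=s(w_j)$, $\Delta=w_1-w_2$, and $\delta=b_1-b_2$.

*Step 1: $k=1$.* We may take $\ell=1$, so that $s=|w|/|x|^2$. For $m\in\mathbb R$,
$$
t_m(w):=\frac{b-m}{s}=\frac{Q_m(w)}{|w|},\qquad Q_m(w)=x'y-m|x|^2 .
$$
The quadratic form $Q_m$ has eigenvalues $\kappa/2$ and $-1/(2\kappa)$, each of multiplicity $q$, where $\kappa=\sqrt{1+m^2}-m$. Let $A$ and $B$ be the norms of the projections of $w$ on the two eigenspaces. Then
$$
2Q_m=\kappa A^2-B^2/\kappa,\qquad |w|^2=A^2+B^2,\tag{8}
$$
and $w\mapsto(A,B)$ is 1-Lipschitz. Let $\varphi$ be the angle between $(A_1,B_1)$ and $(A_2,B_2)$. Then
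$$
|\Delta|^2\ge2|w_1||w_2|(1-\cos\varphi)\ge|w_1||w_2|\sin^2\varphi=\frac{(A_1B_2-A_2B_1)^2}{|w_1||w_2|}.
$$
Expanding the squares verifies that
$$
(A_1B_2-A_2B_1)^2=(\kappa A_1A_2-B_1B_2/\kappa)^2-4Q_m(w_1)Q_m(w_2).
$$
Hence $|\Delta|^2\ge-4t_m(w_1)t_m(w_2)$. Taking $m=(b_1+b_2)/2$ gives
$$
|\delta|\le|\Delta|\sqrt{s_1s_2}\le|\Delta|(s_1+s_2)/2 .
$$

*Step 2: $q>k$.* First suppose that $r_1,r_2\neq0$. For each data set let
$$
p=xa,\qquad u=(-\hat\beta',1)',\qquad v=(a',0)',\qquad H=|p||r|.
$$
Then $wv=p$, $wu=r$, $p'r=0$, $p'w=(\ell',b)$, $r'w=(0,|r|^2)$, and $\ell'a=|p|^2$. Define the two-column matrices
$$
E=\big(p/|p|,\ r/|r|\big),\qquad F=\big(v/|p|,\ u/|r|\big).
$$
The columns of $E$ are orthonormal, $wF=E$, and $|F|=s/H$. The identities above give
$$
\Lambda:=E_1'w_1F_2=\frac1{|p_1||r_2|}\begin{pmatrix}H_2&\delta\\0&H_1\end{pmatrix},\qquad E_2'w_2F_1=\Lambda^{-1}.
$$
With $O=E_1'E_2$, it follows that
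$$
E_1'\Delta F_2=\Lambda-O,\qquad E_2'\Delta F_1=O'-\Lambda^{-1}.\tag{9}
$$

Let $\lambda_1\ge\lambda_2>0$ be the singular values of $\Lambda$, with left and right singular vectors $\alpha_l$ and $\omega_l$. Put $c_l=\alpha_l'O\omega_l\in[-1,1]$. By the Cauchy–Schwarz inequality, $\sum_l|\alpha_l'E_1'\Delta F_2\omega_l|\le|\Delta||F_2|$ and $\sum_l|\omega_l'E_2'\Delta F_1\alpha_l|\le|\Delta||F_1|$. Therefore (9) implies
$$
\frac{|\Delta|s_2}{H_2}\ge|\lambda_1-c_1|+|\lambda_2-c_2|,\qquad
\frac{|\Delta|s_1}{H_1}\ge\Big|c_1-\frac1{\lambda_1}\Big|+\Big|c_2-\frac1{\lambda_2}\Big| .
$$
Label the data sets so that $h=H_1/H_2\le1$, and let $\rho=\lambda_2/\lambda_1\le1$. Then
$$
\begin{aligned}
\frac{|\Delta|(s_1+s_2)}{H_2}
&\ge(\lambda_1-c_1)+h(c_2-\lambda_2)+h\Big(c_1-\frac1{\lambda_1}\Big)+h\Big(\frac1{\lambda_2}-c_2\Big)\\
&=\lambda_1(1-h\rho)+\frac{h/\rho-h}{\lambda_1}-(1-h)c_1\\
&\ge2\sqrt{(1-h\rho)(h/\rho-h)}-(1-h).
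\end{aligned}
$$
Since $\rho+1/\rho=|\Lambda|^2/\det\Lambda=(H_1^2+H_2^2+\delta^2)/(H_1H_2)$, we have $(1-h\rho)(h/\rho-1)=\delta^2/H_2^2$. Hence
$$
(1-h\rho)(h/\rho-h)=\frac{\delta^2}{H_2^2}+(1-h\rho)(1-h)\ge\frac{\delta^2}{H_2^2}+(1-h)^2 .
$$
Combining these bounds,
$$
|\Delta|(s_1+s_2)\ \ge\ 2\sqrt{\delta^2+(H_1-H_2)^2}-|H_1-H_2|\ \ge\ \sqrt3\,|\delta|,\tag{10}
$$
where the last step is the Cauchy–Schwarz inequality with the vector $(\sqrt3,1)$. By continuity, (10) also holds when $r_1$ or $r_2$ is zero.

*Step 3: $q=k$.* Append a row of zeros to both matrices. This leaves $b_j$, $s_j$, and $|\Delta|$ unchanged, and $H_1=H_2=0$. The first inequality in (10) gives the claim with $K=1$. ∎

**Lemma 2.** *If $\xi_n\to_d\xi\sim N(0,I)$ and $R_n$ are polynomials of bounded degree, then $P(R_n(\xi_n)>0)-P(R_n(\xi)>0)\to0$.*

**Proof.** Zero polynomials contribute nothing, so normalize the coefficient vectors to unit length. Every subsequence has a further subsequence along which $R_n\to R\not\equiv0$. Along it, $R_n(\xi_n)$ and $R_n(\xi)$ both converge in distribution to $R(\xi)$, and $P(R(\xi)=0)=0$. ∎

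**Lemma 3.** *Let $f$ be a ratio of polynomials of degree at most $d\ge1$, and let $\xi,\xi^\dagger$ be independent $N(0,I)$ vectors. For all $z>0$,*
$$
P\big(|f(\xi^\dagger)-f(\xi)|>z|\nabla f(\xi)|\big)\le C_d\,z^{-1/(12d)} .
$$

**Proof.** We use the rotation of Maurey and Pisier (Pisier, 1986). Below, $C$ denotes constants that depend only on $d$, and $\|\cdot\|$ is the supremum norm on the unit circle.

Let $\xi_\varphi=\xi\cos\varphi+\xi^\dagger\sin\varphi$ and $\zeta=e^{i\varphi}$. Then $h(\varphi):=f(\xi_\varphi)=P_1(\zeta)/P_2(\zeta)$ for complex polynomials of degree at most $2d$, with $P_2\not\equiv0$ almost surely. We have
$$
h(\varphi+\pi/2)-h(\varphi)=\frac{R_1(\zeta)}{P_2(\zeta)P_2(i\zeta)},\qquad h'(\varphi)=\frac{i\zeta R_2(\zeta)}{P_2(\zeta)^2},
$$
where $R_1(\zeta)=P_1(i\zeta)P_2(\zeta)-P_1(\zeta)P_2(i\zeta)$ and $R_2=P_1'P_2-P_1P_2'$.

Suppose that $P_1,P_2$ are linearly independent. A change of basis of their span multiplies $R_1$ and $R_2$ by the same determinant. On the compact set of pairs with orthonormal coefficient vectors, the Wronskian $R_2$ is never the zero polynomial. Therefore $\|R_1\|\le C\|R_2\|$.

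Next, let $R\not\equiv0$ have degree at most $4d$, and let $0<\epsilon<1$. If $|R(\zeta)|<\epsilon\|R\|$, factoring $R$ shows that some root $\zeta_l$ satisfies $|\zeta-\zeta_l|<\epsilon^{1/(4d)}(1+|\zeta_l|)$. This confines $\varphi$ to a set of measure at most $C\epsilon^{1/(4d)}$. Applying this to $R_2(\zeta)$ and $P_2(i\zeta)$, we obtain
$$
|h(\varphi+\pi/2)-h(\varphi)|\le C\epsilon^{-2}|h'(\varphi)|
$$
outside a set of $\varphi$ of measure $C\epsilon^{1/(4d)}$. If $P_1,P_2$ are linearly dependent, then $h$ is constant and the same bound is trivial.

For each $\varphi$, the pair $(\xi_\varphi,\xi_{\varphi+\pi/2})$ has the law of $(\xi,\xi^\dagger)$, and $h'(\varphi)=\nabla f(\xi_\varphi)'\xi_{\varphi+\pi/2}$. By Fubini's theorem,
$$
P\big(|f(\xi^\dagger)-f(\xi)|>C\epsilon^{-2}|\nabla f(\xi)'\xi^\dagger|\big)\le C\epsilon^{1/(4d)} .
$$
Chebyshev's inequality gives $P(|\nabla f(\xi)'\xi^\dagger|>|\nabla f(\xi)|/\epsilon)\le\epsilon^2$. Taking $z=C\epsilon^{-3}$ proves the claim for large $z$, and enlarging $C_d$ covers the remaining $z$. ∎

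**Proof of Theorem 1.** (i) If $b^-(w_1)>m>b^+(w_2)$, then $b_1-b_2>Kc(s_1+s_2)$, so $|w_1-w_2|>2c$ by Lemma 1. Applying (7) to $\mathcal A=\{b^->m\}$ and $\mathcal B=\{b^+<m\}$ gives (5).

The function $b^-(\lambda w)=b(w)-Kcs(w)/\lambda$ is strictly increasing in $\lambda>0$. Thus the level sets of $b^-$ are null, and its distribution function $L$ is continuous. Choose $m_c$ with $L(m_c)=\Phi(c)$ and apply (5).

(ii) The intervals have a common point exactly when the largest lower endpoint belongs to all of them. Ties have probability zero. By (5),
$$
P(b^-\le m\le b^+)=L(m)-P(b^+<m)\ge L(m)-\Phi\big(\Phi^{-1}(L(m))-2c\big).
$$
Since $L(b^-)$ is uniform, the probability of a common point is
$$
J\int P(b^-\le m\le b^+)^{J-1}dL(m)\ \ge\ J\int\{\Phi(t)-\Phi(t-2c)\}^{J-1}d\Phi(t)=P(R_J\le2c).
$$
For $J=2$, this says that $P(|b_1-b_2|>Kc(s_1+s_2))\le2\Phi(-\sqrt2c)$. Take $c=z/\sqrt2$ and use $(s_1+s_2)/\sqrt2\le(s_1^2+s_2^2)^{1/2}$ to obtain (6).

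(iii) We first show that
$$
m\ge0\ \text{ and }\ P(b\le m)\ge\tfrac12\quad\text{imply}\quad P(b^->m)\le\Phi(-c).\tag{11}
$$
Use the notation of (8), and note that $\kappa\le1$. If $t_m>0$, then $B/A<\kappa$. The function $(\kappa+\tau)/\sqrt{1+\tau^2}$ increases on $[0,1/\kappa]$, so
$$
t_m=\frac{(\kappa A-B)(\kappa A+B)}{2\kappa\sqrt{A^2+B^2}}\le\frac{\kappa A-B}{\sqrt{1+\kappa^2}} .
$$
The right side is 1-Lipschitz in $w$ and nonpositive on $\{b\le m\}$. Hence $\{b^->m\}=\{t_m>c\}$ is at distance at least $c$ from $\{b\le m\}$, and (7) gives (11).

For fixed $m$, the variables $A$ and $B$ are independent noncentral chi variables. Their laws depend on $\mu$ only through $A(\mu)$ and $B(\mu)$, and so, by (8), only through $|\mu|$ and $Q_m(\mu)$.

Take $m=\theta^*$, so that $Q_m(\mu)=0$. To compute $P(Q_m\le0)$, we may replace $\mu$ by a mean of the same norm that satisfies $\mu_y=\theta^*\mu_x$. Then $e=y-\theta^*x$ is centered normal. With $\rho=\theta^*/(1+\theta^{*2})\ge0$, the vector $x+\rho e$ is independent of $e$, and
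$$
Q_{\theta^*}=(x+\rho e)'e-\rho|e|^2 .
$$
The first term is symmetric about zero, so $P(b\le\theta^*)\ge1/2$. By (11), $P(b^->\theta^*)\le\Phi(-c)$.

Next take $m=0$, so that $\kappa=1$. Since $Q_0(\mu)\ge0$, we have $A(\mu)\ge B(\mu)$, and $A$ is stochastically at least as large as $B$. Thus $P(b\ge0)\ge1/2$. Applying (11) to $(x,-y)$ gives $P(b^+<0)\le\Phi(-c)$.

Finally, $P(b^->m)$ decreases in $m$ and $P(b^+<m)$ increases in $m$. The point of $[0,\theta^*]$ nearest to $m_c$ therefore satisfies both tail bounds. Replacing $y$ by $-y$ gives the mirror statement. ∎

**Proof of Theorem 2.** (i) Differentiating the normal equations gives $db=p'(dw)u+r'(dw)v$, in the notation of Lemma 1. Since $p'r=0$, we have $|\nabla b|=s$.

Let $w=\lambda w_0+\xi$, with $\xi$ standard normal and $\lambda\to\infty$. Because $b$ is homogeneous of degree zero, $\lambda\{b(w)-b(w_0)\}\to_dN(0,s(w_0)^2)$. Also $\lambda\sigma(w)\to\sigma(w_0)$. Hence
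$$
P(|T|>z)\to2\Phi\big(-z\sigma(w_0)/s(w_0)\big),\tag{12}
$$
which forces $\sigma(w_0)\ge s(w_0)$.

(ii) By (4), $s_0(w_0)/s(w_0)\to0$ as $|r|\to\infty$ with $x$ and $\hat\beta$ fixed. Apply (12) with $\sigma=s_0$.

(iii) Take $\ell=1$ and $\mu=(\lambda^{-1}\iota,\lambda\iota)$, where $\iota$ is a unit vector. This model is correctly specified. As $\lambda\to\infty$,
$$
(b,s_0)/\lambda\to_d\big(\tilde b,\ |\tilde b|/|x|\big),\qquad \tilde b=\iota'x/|x|^2,\qquad x\sim N(0,I_q).
$$
The limit of $|T|$ is therefore at least
$$
\min(|x_1|,|x_2|)\,\frac{|\tilde b_1-\tilde b_2|}{(\tilde b_1^2+\tilde b_2^2)^{1/2}} .
$$
The fraction is at least one when $\tilde b_1$ and $\tilde b_2$ have opposite signs. That event has probability $1/2$ and is independent of $(|x_1|,|x_2|)$, which gives the lower bound. As $q\to\infty$, the variables $q\tilde b_j$ converge to independent standard normals while $|x_j|\to_p\infty$. The displayed expression then diverges in probability. ∎

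**Proof of Theorem 3.** (i) By the central limit theorem and the law of large numbers, $(-\sqrt nG_n,\sqrt ng_n(0))\to_d(x,y)$, $W_n\to_pI$, and
$$
n^{-1}\sum_i\{(X_i',Y_i)'(X_i',Y_i)\}\otimes Z_iZ_i'\to_pI.\tag{13}
$$
Thus the coefficients of the quadratic polynomial $\Omega_n(\theta)$ converge to those of $(1+|\theta|^2)I$. Both weight matrices converge to multiples of $I$, so jointly $\hat\theta_j\to_d\hat\beta$ and $\sqrt ng_n(\hat\theta_j)\to_dr$. Each column of $\widehat D_n$ converges to a multiple of $(x'x)^{-1}x'r=0$.

After multiplication by $\sqrt n$, the third term of (2) has sample root mean square $O_p(n^{-1/2})$. For $j=1,2$, the variable $\ell'\psi_{ji}/\sqrt n$ therefore equals
$$
(p_n'Z_i)\,(X_i',Y_i)u_n+(r_n'Z_i)\,(X_i',Y_i)v_n
$$
up to an error with sample mean square $o_p(1)$, where $(p_n,u_n,r_n,v_n)\to_d(p,u,r,v)$. By (13) and $p'r=0$, its sample mean square converges to $|p|^2|u|^2+|r|^2|v|^2=s^2$. The conventional and Windmeijer formulas retain only the first summand, which gives $s_0^2$.

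(ii) Take $\ell=1$ and write $\varepsilon_i=(v_i,u_i)'$. It suffices to consider sequences $\Gamma_n=(\pi_n,\gamma_n)\to(\pi,\gamma)$. Let $(\hat\pi,\hat\gamma)$ be the OLS coefficients in (3), and let $(\hat v_i,\hat u_i)$ be the residuals, which do not depend on $\Gamma_n$. Substitution in (2) gives
$$
(\hat\pi'W_n\hat\pi)\psi_{1i}=(\hat\pi'Z_i)\hat u_i+\{(\hat\gamma-2\hat\theta_1\hat\pi)'Z_i\}\hat v_i+(\hat\pi'Z_i)\{(\hat\gamma-\hat\theta_1\hat\pi)'Z_i\}.\tag{14}
$$

Suppose that $\pi\neq0$. Then $\hat\theta_1$ is a smooth function of $(\Gamma_n,W_n,n^{-1}\sum_iZ_i\varepsilon_i')$ near $((\pi,\gamma),I,0)$. By the delta method, $\sqrt n(\hat\theta_1-\pi_n'\gamma_n/|\pi_n|^2)$ is asymptotically normal, with influence function the population version of $\psi_{1i}$. Its three terms in (14) are uncorrelated, so its variance is at least $|\pi|^{-2}>0$. The sample mean square of $\psi_{1i}$ converges to that variance. Hence $T\to_dN(0,1)$.

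Suppose that $\pi=0$. Let $w_n=(x_n,y_n)=\sqrt n(\hat\pi,\hat\gamma)$, so that $w_n-\sqrt n\Gamma_n\to_dN(0,I)$. By Lemma 2, $x_n\ne0$ with probability approaching one. Since $\hat\pi\to_p0$,
$$
\hat\theta_1-b(w_n)=\frac{x_n'(W_n-I)\{y_n-b(w_n)x_n\}}{x_n'W_nx_n}=O_p(n^{-1/2})\frac{|y_n|}{|x_n|}=O_p(|\hat\pi|)\,s(w_n)=o_p(1)\,s(w_n).
$$
In the norm defined by $W_n$, the vector $\hat\gamma-2\hat\theta_1\hat\pi$ has the same length as $\hat\gamma$, and $\hat\gamma-\hat\theta_1\hat\pi$ is no longer than $\hat\gamma$. The sum of the first two terms in (14) thus has sample mean square $(|\hat\pi|^2+|\hat\gamma|^2)(1+o_p(1))$. The third has sample mean square $O_p(|\hat\pi|^2|\hat\gamma|^2)$. Hence $\mathrm{se}/s(w_n)\to_p1$.

Let $T^0$ be the statistic (1) computed from $b(w_n)$ and $s(w_n)$ in the two samples. For $0<z_0<z$, we have shown that $P(|T|>z)\le P(|T^0|>z_0)+o(1)$. After clearing denominators, $|T^0|>z_0$ is a strict polynomial inequality of degree eight in the two copies of $w_n$. Lemma 2, together with (6) at $\mu=\sqrt n\Gamma_n$, bounds its probability by $2\Phi(-z_0)+o(1)$. Let $z_0\uparrow z$. ∎

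**Proof of Theorem 4.** Let $\bar S=n^{-1}\sum_iS_i$. By Cramer's rule, $\ell'\hat\theta_j=f(\bar S)$ for a ratio $f$ of polynomials whose degrees are bounded by some $d=d(k,q)$. The denominator can be chosen to be nonzero wherever the estimator is defined.

Replace $\bar S$ by $\bar S+tS_i$ in the first-order conditions
$$
G_n'W_n^{-1}g_n(\hat\theta_1)=0,\qquad G_n'\Omega_n(\hat\theta_1)^{-1}g_n(\hat\theta_2)=0,
$$
and differentiate at $t=0$. This gives $d\hat\theta_j/dt=\psi_{ji}$, so $\ell'\psi_{ji}=\nabla f(\bar S)'S_i$. The same conditions give $\sum_i\psi_{ji}=0$. Therefore $n\,\mathrm{se}^2$ is the sample variance of $\nabla f(\bar S)'S_i$.

Take any sequence in $\mathcal P_M$, and pass to a subsequence along which $\operatorname{Var}(S_i)$ has constant rank. If the rank is zero, the two estimates coincide. Otherwise write $S_i=ES_i+A_n\zeta_i$, where $\zeta_i$ is a linear function of $S_i-ES_i$ with identity covariance. Its coordinates have third absolute moments at most $M$. Hence $\xi_n=\sqrt n\,\bar\zeta\to_dN(0,I)$, and the sample covariance matrix $\widehat C$ of $\zeta_i$ converges in probability to $I$.

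Put $f_n(\xi)=f(ES_i+A_n\xi/\sqrt n)$. If its denominator vanishes identically, the event in the theorem has probability zero. Otherwise $\ell'\hat\theta_j=f_n(\xi_n)$ and $\mathrm{se}^2=\nabla f_n(\xi_n)'\widehat C\,\nabla f_n(\xi_n)$. Except with probability $o(1)$, the event then implies
$$
|f_n(\xi_n^\dagger)-f_n(\xi_n)|>(z/2)|\nabla f_n(\xi_n)|.
$$
Square this inequality, and multiply it by the sixth power of the denominator at $\xi_n$ and the fourth power of the denominator at $\xi_n^\dagger$. The result is a strict polynomial inequality of bounded degree, which fails when either denominator is zero. Lemmas 2 and 3 bound its probability by $C_d(z/2)^{-1/(12d)}+o(1)$. ∎
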